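# The pendulum effect of customer speedup in critical many-server systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian $s$-server queue with customer speedup, customers who have had to wait are served at a higher rate than those admitted on arrival. This is the threshold slowdown system of Selen, Adan, Kulkarni and van Leeuwaarden with the order of the two rates reversed. We study its steady state as $s\to\infty$. The two rates are fixed, the load $\rho$ at the higher rate is below one, and the load at the lower rate exceeds one by a fixed margin.

For fixed $\rho$, the queue is of order $\sqrt s$ and oscillates with a period of order $s^{-1/4}$, while the mix of customers in service fluctuates on the scale $s^{3/4}$. The joint limit law is explicit and non-Gaussian, and it extends to all $1-\rho\gg s^{-1/3}$. For $s^{-2/3}\ll1-\rho\ll s^{-1/3}$, which includes square-root staffing, the queue is of order $s^{2/3}$. Its limit law then does not depend on the load, and is expressed through the component sizes of the critical random graph. At the crossover $1-\rho\asymp s^{-1/3}$ we obtain the order of the mean queue length, but no limit law.

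## 1. Introduction

Customer speedup occurs when a customer who has waited needs less service than one who starts at once. Preparations may be completed in the waiting room, a late request may get an abridged treatment, or an idle server may have to warm up. It is the mirror image of customer slowdown, for which Selen, Adan, Kulkarni and van Leeuwaarden [14] identified a snowball effect: delay lengthens services, and longer services create more delay. They stressed that this effect is carried by individual customers. The system therefore remembers past congestion through the mix of customers in service.

We ask what this memory does when the feedback is reversed. One might expect speedup to hold the number of customers close to the number of servers, but the system overshoots. By the time a queue has been cleared, too many servers hold fast customers, and servers fall idle. These are then filled with slow customers, and a new queue builds up. We call this the *pendulum effect*, and we determine its size in large systems.

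### 1.1 A threshold speedup system

We use the Markov process of [14], which builds on [4]. Customers arrive at $s$ servers in a Poisson stream of rate $\lambda$ and are served in order of arrival. Service times are exponential. The rate is $\mu_0$ for a customer who finds an idle server (non-delayed) and $\mu_1$ for all others (delayed). The state is $(X,Y)$, where $X$ counts all customers and $Y$ counts the non-delayed ones. With $Q=X-s$, there are $Q^+$ waiting customers and $Q^-$ idle servers.

In [14] it is assumed that $\mu_0>\mu_1$. Here $\Delta:=\mu_1-\mu_0>0$. Throughout, $\mu_0$, $\mu_1$ and $\delta>0$ are fixed, $s\to\infty$, and $\lambda=\lambda(s)$ satisfies
$$\frac{\mu_0}{\mu_1}+\delta\le\rho:=\frac{\lambda}{s\mu_1}<1.\tag{1.1}$$
Thus the system is stable only because of speedup. All processes are stationary, and $W$ denotes the waiting time.

### 1.2 On the relation with operator speedup and earlier work

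The distinction in [14] between customer and operator effects is decisive here. Under *operator* speedup, all busy servers work at rate $\mu_1$ when $X>s$ and at rate $\mu_0$ otherwise. This is a birth–death process with $\mathbb E[Q^+]\le\rho/(1-\rho)$. Operator speedup with returning customers is studied at the fluid scale in [5].

For the customer effect, exact results are known for finite $s$. They go back to Welch [15] for one server and to Brill and Posner [3] for two or more. Algorithms are given in [14] and, for a positive waiting-time threshold, in [6]. These solutions involve linear systems whose size grows with $s$.

For large $s$, the process is placed in [14] between two $M/M/s$ queues. This gives non-degenerate bounds in the Halfin–Whitt regime [11] when the rates differ by order $s^{-1/2}$. Under (1.1), the slower of these queues is unstable. Fluid models of delay-dependent service appear in [16]. Finer limits are known when waiting lengthens service through correlated patience [17, 18]. The scale $s^{3/4}$ also occurs in [17], for a queue length with a deterministic limit. We know of no earlier many-server analysis of customer speedup beyond the fluid scale.

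Our proofs borrow several ideas. We average over the orbits of a Hamiltonian system, following Freidlin and Wentzell [8], by means of perturbed test functions [7]. Our Hamiltonian has a corner, which contributes a term to the limit and needs a separate argument. Lemma 3.1 is a decomposition in the spirit of Fuhrmann and Cooper [9]. In heavy traffic we meet Brownian motion with parabolic drift [10], which is familiar from critical random graphs [1, 12] and from transient queues with a finite population [2].

### 1.3 Structure of the paper

Section 2 states the results. Section 3 collects exact identities, and Section 4 derives bounds that hold at all loads in (1.1). Sections 5 and 6 treat the two limiting regimes, and Section 7 concludes. Two longer proofs are in the appendix.

## 2. Key features of threshold speedup systems

Define
$$A=\mu_0(s\mu_1-\lambda),\qquad B=\mu_1(\lambda-s\mu_0),\qquad p=\frac{B}{A+B},\qquad V=\lambda-s\mu_1+\Delta Y.$$
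Then $A+B=\lambda\Delta$, $A\asymp s(1-\rho)$ and $B\asymp s$. The variable $V$ is the drift of $X$ when all servers are busy.

### 2.1 Performance degradation due to the pendulum effect

**Theorem 2.1.** *Uniformly under (1.1), as $s\to\infty$,*
$$\mathbb P(W=0)=(1-p)\bigl(1+O(s^{-1/2})\bigr),\qquad \mathbb E[Q^+]\asymp\frac1{1-\rho}+\min\Bigl\{\sqrt{\frac{s}{1-\rho}},\ s^{2/3}\Bigr\}.$$

The last term is absent under operator speedup. It dominates as long as $1-\rho\gg s^{-2/3}$.

### 2.2 Fast oscillations with a slowly varying amplitude

The drift of $V$ is about $-A$ when there is a queue and about $B$ when servers are idle. So $Q$ resembles a particle with velocity $V$, potential energy $U$ and total energy $H$, where
$$U=AQ^++BQ^-,\qquad H=\tfrac12V^2+U.$$
Put $w=(\lambda AB)^{1/4}$ and $\epsilon=w/A$, and scale the state as
$$q=\frac{AQ^+-BQ^-}{w^2},\qquad v=\frac Vw,\qquad h=\frac H{w^2}=\frac{v^2}2+|q|.$$
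For fixed $\rho$, this measures $Q$ in units of order $\sqrt s$ and $V$ in units of order $s^{3/4}$, and $\epsilon\asymp s^{-1/4}$.

**Theorem 2.2.** *Assume (1.1), $s^{1/3}(1-\rho)\to\infty$ and $p\to p_*\in(0,1]$. Let $\gamma=\mu_0+(1-p_*)\mu_1$.*

*(i) The pair $(q,v)$ converges in distribution to the law with density*
$$\frac{(\gamma/3)^{3/4}}{\sqrt2\,\Gamma(3/4)}\bigl(p_*1_{q>0}+(1-p_*)1_{q<0}\bigr)\exp\Bigl(-\frac\gamma3\Bigl(\frac{v^2}2+|q|\Bigr)^2\Bigr).\tag{2.1}$$
*Moreover,*
$$\mathbb E[Q^+]\sim\frac{2\,\Gamma(5/4)}{\sqrt3\,\Gamma(3/4)}\sqrt{\frac{\lambda p^3}{\gamma(1-p)}}.\tag{2.2}$$

*(ii) The process $h(\cdot)^2$ converges weakly to the stationary solution of*
$$dR=\bigl(3-\tfrac43\gamma R\bigr)dt+\sqrt{8R}\,d\mathcal W,\tag{2.3}$$
*where $\mathcal W$ is a standard Brownian motion.*

*(iii) If $p_*<1$, the process $t\mapsto(q,v)(\epsilon t)$ converges weakly to the following periodic motion, started from (2.1). The energy $h$ is constant. While $q>0$, $v$ falls at unit speed from $\sqrt{2h}$ to $-\sqrt{2h}$. While $q<0$, it climbs back at speed $p_*/(1-p_*)$.*

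The limit of $h(\cdot)$ in (ii) is a radial Ornstein–Uhlenbeck process of dimension $3/2$. At fixed load, the system makes on the order of $s^{1/4}$ swings per service time, and their amplitude diffuses on the scale of one service time.

### 2.3 A plateau in heavy traffic

Closer to $\rho=1$ the mechanism changes, as the following heuristic explains. When the queue empties, few slow customers are left. After a time $t$ with idle servers, about $\lambda t$ new ones have entered. They push $X$ upwards by order $st^2$, against noise of order $\sqrt{st}$. The two balance at $t\asymp s^{-1/3}$. Each such episode therefore admits order $s^{2/3}$ slow customers, whose extra work becomes the next queue.

Let $\Psi$ be the moment generating function of the area under a normalized Brownian excursion, and put
$$\Lambda(t)=\frac{\Psi(t^{3/2})\,e^{-t^3/6}}{\sqrt{2\pi}\,t^{5/2}},\qquad m_k=\int_0^\infty t^k\Lambda(t)\,dt.$$
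The function $\Lambda$ is the limiting intensity of the component sizes of the random graph $G(N,1/N)$, in units of $N^{2/3}$ [12, Theorem 4.1]. We use two facts about it: $\Psi(t)\sim\frac12t^2e^{t^2/24}$ as $t\to\infty$, and $m_3=2$ [12, (3.4) and Remark 4.4]. Let $S$ have the probability density
$$\sigma(y)=\frac3{2m_4}\int_y^\infty(t^2-y^2)\,t\Lambda(t)\,dt,\qquad y>0.\tag{2.4}$$
Its mean is $3m_5/(8m_4)$, numerically about $0.78$.

**Theorem 2.3.** *Assume (1.1) and $s^{1/3}(1-\rho)\to0$. Let $n=(2\lambda^2\Delta)^{1/3}/\mu_0$. Then*
$$\mathbb E[Q^+]=\frac\rho{1-\rho}+\bigl(\mathbb E[S]+o(1)\bigr)n.\tag{2.5}$$
*Suppose also that $n(1-\rho)\to\alpha\in[0,\infty]$, and let $\mathcal E$ be a unit exponential variable independent of $S$. If $\alpha>0$, then $Q/n\Rightarrow S+\mathcal E/\alpha$, where $\mathcal E/\infty=0$. If $\alpha=0$, then $(1-\rho)Q\Rightarrow\mathcal E$.*

### 2.4 Insights

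At every fixed load in (1.1), the delay probability tends to a limit in $(0,1)$ and the queue is of order $\sqrt s$. The system thus shows Quality-and-Efficiency-Driven behavior without any tuning of the load.

The square-root scaling $\rho=1-\beta/\sqrt s$ used in [14] has a different outcome. Almost everyone waits, the queue is of order $s^{2/3}$, and its limit law does not involve $\beta$. More generally, staffing $\lambda/\mu_1+\lambda^a$ servers gives the same mean queue, to first order, for every $a\in(1/3,2/3)$.

## 3. Model description

From $(Q,Y)$ the process jumps

- to $(Q+1,\,Y+1_{Q<0})$ at rate $\lambda$;
- to $(Q-1,\,Y-1)$ at rate $\mu_0Y$;
- to $(Q-1,\,Y)$ at rate $\mu_1(s-Q^--Y)$.

Departures occur at total rate $M=\lambda-V-\mu_1Q^-$, and $Y$ jumps at total rate $J=\lambda1_{Q<0}+\mu_0Y$.

Let $\mathcal L$ be the generator. We write $\langle F,G\rangle=\mathcal L(FG)-F\mathcal LG-G\mathcal LF$ and $\langle F\rangle=\langle F,F\rangle$. Thus $\langle F\rangle$ is the sum of the squared jumps of $F$, weighted by their rates. Put $\pi_-=\mathbb P(Q<0)$, which equals $\mathbb P(W=0)$ because arrivals are Poisson. Conditioning on $Q<0$ is denoted by $\mathbb P_-$ and $\mathbb E_-$. Positive constants $c,C$ do not depend on $s$ or $\lambda$.

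**Lemma 3.1.** *The process is ergodic and $Q$ has a finite exponential moment. With $\kappa=\Delta/\mu_0$ and $b=\mu_0/(\mu_1-\Delta z)$, we have for $|z|=1$*
$$\mathbb E[z^Qb^Y]=\frac{1-\rho}{1-\rho z}\cdot\frac{\pi_-}{1-p}\,\mathbb E_-\Bigl[z^Qb^Y\Bigl(z^2b+\frac{\mu_1Q^-}{\lambda\kappa}\Bigr)\Bigr].\tag{3.1}$$

*Proof.* We have $\mu_0(1/(zb)-1)=\mu_1(1/z-1)$ and $b-1=-\kappa b(1-z)$. Hence
$$\mathcal L(z^Qb^Y)=z^{Q-1}b^Y(1-z)\bigl(s\mu_1-\lambda z-\mu_1Q^--\lambda\kappa z^2b\,1_{Q<0}\bigr).$$
For real $z$ slightly above 1, this is a negative constant times $z^Qb^Y$ outside the finite set $\{Q<0\}$. The Foster–Lyapunov criterion gives the first claim. As the rates are bounded, $\mathbb E[\mathcal LF]=0$ for every $F$ of polynomial growth. Now take expectations for $|z|=1$ and use $s\mu_1-\lambda=\lambda\kappa(1-p)$. The case $z=1$ follows by continuity. ∎

At $z=1$, identity (3.1) reads
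$$1-p=\pi_-\bigl(1+\mu_1\mathbb E_-[Q^-]/(\lambda\kappa)\bigr).\tag{3.2}$$
Balancing the flow between $Y=j$ and $Y=j+1$ gives $\lambda\mathbb P(Q<0,Y=j)=\mu_0(j+1)\mathbb P(Y=j+1)$. So for every function $g$,
$$\mu_0\mathbb E[Y]=\lambda\pi_-,\qquad\mathbb E_-[g(Y)]=\frac{\mathbb E[Yg(Y-1)]}{\mathbb E[Y]}.\tag{3.3}$$
Likewise $\mathbb E[M;Q=0]=\lambda\mathbb P(Q=-1)$, and $M\ge s\mu_0$ when $Q=0$. Since $Q^-\le s$, we conclude that
$$\pi_-\asymp\mathbb P(Q\le0)\asymp A/s,\qquad\mathbb E[Y]\asymp\mathbb E[J]\asymp A.\tag{3.4}$$

Finally, let $\Phi=A1_{Q\ge0}-B1_{Q<0}$. Direct computation gives
$$\mathcal LQ=V+\mu_1Q^-,\qquad\mathcal LV=-\Phi-\mu_0V,\qquad\langle V\rangle=\Delta^2J,$$
$$\mathcal LU=\Phi V-\mu_1BQ^-+(A+B)M1_{Q=0}.$$
The terms $\Phi V$ cancel in the energy balance
$$\mathcal LH=-D+(A+B)M1_{Q=0}+\tfrac12\Delta^2J,\qquad D:=\mu_0V^2+\mu_1BQ^-.\tag{3.5}$$
Its mean is zero, so
$$\mathbb E|\mathcal LH|\le2\mathbb E[D],\qquad\mathbb P(Q=0)\le C\,\mathbb E[D]/s^2.\tag{3.6}$$

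## 4. Bounding the stationary distribution

### 4.1 The threshold

By (3.5), energy is injected at the threshold $Q=0$, so we control this level first. Regard test functions as functions of $Q\in\mathbb Z$ and real $V\in[\lambda-s\mu_1,\lambda-s\mu_0]$. Split $\mathcal L=\mathcal L_0+\mathcal L_1$, where
$$\begin{aligned}\mathcal L_0F&=\lambda[F(Q+1,V)-F(Q,V)]+M[F(Q-1,V)-F(Q,V)],\\ \mathcal L_1F&=\lambda1_{Q<0}[F(Q+1,V+\Delta)-F(Q+1,V)]+\mu_0Y[F(Q-1,V-\Delta)-F(Q-1,V)].\end{aligned}$$
Put $r=1-V/\lambda$ and $\Theta=\min\{1,r^Q\}$. This is the probability that a random walk with rates $\lambda$ and $\lambda-V$ ever reaches $0$ from $Q$. Since $\mu_0/\mu_1\le r\le\mu_1/\mu_0$,
$$\log(1/\Theta)\asymp(QV)^+/s,\qquad|V\partial_V\Theta|\le C\,\Theta\log(1/\Theta).\tag{4.1}$$
Using $M=\lambda r-\mu_1Q^-$, we find
$$\mathcal L_0\Theta=-|V|1_{Q=0}+\mu_1Q^-(1-1/r)\,r^Q1_{Q<0,V<0}.\tag{4.2}$$
The last term lies between $0$ and $\mu_11_{Q<0}$.

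**Lemma 4.1.** *We have $\mathbb E[V^2;Q=0]\le CA$ and $\mathbb E[(V^+)^3\sqrt\Theta;Q\ge1]\le CsA$.*

*Proof.* By (4.1), the functions $|V|(1-\Theta)$ and $V^+(1-\sqrt\Theta)$ are $C$-Lipschitz in $V$. For either function $F$ we thus have $\mathbb E[\mathcal L_0F]=-\mathbb E[\mathcal L_1F]\le C\mathbb E[J]\le CA$.

For the first function, (4.2) gives $\mathcal L_0F\ge V^21_{Q=0}-Cs1_{Q<0}$, and we apply (3.4). For the second, $\mathcal L_0F\ge0$ everywhere. On $\{Q\ge1,V>0\}$ it equals $\lambda V(1-\sqrt r)^2\sqrt\Theta$, which is at least $V^3\sqrt\Theta/(4\lambda)$. ∎

### 4.2 The energy

**Lemma 4.2.** *The means $\mathbb E\langle U\rangle$, $\mathbb E\langle H\rangle$ and $\mathbb E[HD]$ are at most $Cs^2A$. If $A\ge1$, so is $\mathbb E[H^2]$.*

*Proof.* We have $\langle U\rangle\le Cs(A^2+s^21_{Q\le0})$ and $\langle V^2\rangle\le Cs^2J$. Together with (3.4), this gives the first two bounds. From $\mathbb E[\mathcal LH^2]=0$ and (3.5),
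$$2\mathbb E[HD]=(A+B)\mathbb E[MV^2;Q=0]+\Delta^2\mathbb E[HJ]+\mathbb E\langle H\rangle.$$
Lemma 4.1 bounds the first term. For the second, $H\le Cs^2+AQ^+$ gives $\mathbb E[HJ]\le Cs^2A+\mu_0A\mathbb E[Q^+Y]$. Taking means in
$$\mathcal L(QY)=Y(V+\mu_1Q^-)-\lambda Q^--\mu_0QY+J$$
shows that $\mathbb E[Q^+Y]\le CsA$. Hence $\mathbb E[HD]\le Cs^2A$.

As $H^2\le2(AQ^+)^2+CHD$, it remains to bound $a^2:=\mathbb E[(AQ^+)^2]$. We have
$$\mathcal L\bigl((Q^+)^2V+\tfrac13\mu_0(Q^+)^3\bigr)=-A(Q^+)^2+2Q^+V^2+O\bigl(s(1+|V|+Q^+)\bigr).$$
Multiply by $A$, take means, and use $AQ^+V^2\le CHD$ and $|V|\le Cs$. This gives $a^2\le Cs^2A+Csa$, so $a^2\le Cs^2A$ when $A\ge1$. ∎

**Corollary 4.3.** *We have*
$$\mathbb E[V^4]\le Cs^2A,\qquad\mathbb E_-[Q^-]\le C\sqrt s,\qquad\pi_-=(1-p)(1+O(s^{-1/2})),\tag{4.3}$$
$$\mathbb E[Q^+]=\frac\rho{1-\rho}+\kappa\bigl(\mathbb E_-[Y]-\mathbb E[Y]\bigr)+O(\sqrt s).\tag{4.4}$$

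*Proof.* Since $V^4+(BQ^-)^2\le CHD$, Lemma 4.2 and (3.4) give the first two bounds in (4.3). The third statement follows from (3.2). Differentiating (3.1) at $z=1$ gives
$$\mathbb E[Q+\kappa Y]=\frac\rho{1-\rho}+\frac{\pi_-}{1-p}\,\mathbb E_-\Bigl[(Q+\kappa Y)\Bigl(1+\frac{\mu_1Q^-}{\lambda\kappa}\Bigr)+2+\kappa\Bigr].$$
Now use (4.3) and the bound $|Q+\kappa Y|\le Cs$ on $\{Q<0\}$. ∎

## 5. An oscillatory regime

This section uses the assumptions of Theorem 2.2, so $A/s^{2/3}\to\infty$. Since $w^4\asymp s^2A$ and $A\le Cs$,
$$\epsilon\asymp s^2/w^3\to0,\qquad w/s\to0,\qquad s/w^2\to0.\tag{5.1}$$
The jumps of $H$ are $O(s)$, so those of $h$ vanish uniformly. Lemma 4.2, (3.4) and (3.6) give
$$\mathbb E\bigl[h^2+D/w^2+|\mathcal Lh|+\langle h\rangle+\langle v\rangle\bigr]\le C,\qquad\mathbb P(Q=0)\le Cw^2/s^2.\tag{5.2}$$
We write $o_1$ for a function of the state that tends to zero in $L^1$.

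**Lemma 5.1.** *If $f$ is smooth on $[0,\infty)$ and $f''$ has bounded support, then*
$$\mathcal Lf(h)=\frac{(A+B)M1_{Q=0}-D}{w^2}\,f'(h)+\frac{\Phi^2}{AB}\,f''(h)+o_1.$$

*Proof.* Taylor's formula gives $\mathcal Lf(h)=f'(h)\mathcal Lh+\frac12f''(h)\langle h\rangle+o_1$, and $J/w^2=o_1$. It remains to identify $\langle h\rangle$ on a set $\{h\le K\}$. On this set, $\langle V^2\rangle\le Cw^2J$, whose mean is $o(w^4)$. By Cauchy–Schwarz we may therefore replace $\langle H\rangle$ by
$$\langle U\rangle=2\lambda\Phi^2+(M-\lambda)\Phi^2+M(B^2-A^2)1_{Q=0}.$$
Also $|M-\lambda|\le Cw$ on this set, and $\mathbb E[\Phi^2]\le CsA$. The last two terms thus have $L^1$ norms $O(wsA)$ and $O(sw^2)$, both $o(w^4)$. Finally, $\lambda/w^4=1/(AB)$. ∎

For functions $F,F'$ of the state, write $F\simeq F'$ if
$$F-F'=\mathcal L\chi+o_1\quad\text{for some }\chi\text{ with }\sup|\chi|\to0.$$
This implies $\mathbb E[F]-\mathbb E[F']\to0$. The relation is preserved by linear combinations with bounded deterministic coefficients. By a diagonal argument, $F\simeq0$ holds if for every $\eta>0$ there is an $F'\simeq0$ with $\limsup\mathbb E|F-F'|\le\eta$.

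Define the weights $I_+=1_{Q\ge0}/p$ and $I_-=1_{Q<0}/(1-p)$. Then $\mathbb E[I_\pm]\to1$ by (4.3), and
$$1=pI_++(1-p)I_-,\qquad\frac\Phi A=p(I_+-I_-),\qquad\frac{\Phi^2}{AB}=(1-p)I_++pI_-.\tag{5.3}$$
The orbit average of a function $\varphi(v,h)$ is $\bar\varphi(h)=\frac12\int_{-1}^1\varphi(t\sqrt{2h},h)\,dt$. The next lemma is proved in Appendix A.

**Lemma 5.2.**

*(a) $\lim_{\eta\downarrow0}\limsup_s\mathbb P(h\le\eta)=0$.*

*(b) For bounded continuous $\varphi$, we have $I_\pm\varphi(v,h)\simeq\varphi(v,h)\simeq\bar\varphi(h)$.*

*(c) $\lim_{\eta\downarrow0}\limsup_s\mathbb E[1+I_-;|q|\le\eta]=0$.*

The threshold term in Lemma 5.1 is singular and needs its own test function.

**Lemma 5.3.** *If $f'\in C_c^\infty(0,\infty)$, then $(A+B)Mw^{-2}f'(h)1_{Q=0}\simeq f'(h)/(2h)$.*

*Proof.* The function $G(v)=f'(v^2/2)/|v|$ is smooth and even, and vanishes unless $c\le|v|\le C$. Take $\chi=\epsilon G(v)(1-\Theta)$. By (4.2),
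$$\mathcal L_0\chi=\frac{w^2}Af'(h)1_{Q=0}+O(\epsilon).$$
For $\mathcal L_1\chi$, note that $\lambda\Delta1_{Q<0}=AI_-$, and that $\mu_0\Delta Y=A+\mu_0V=A(1+O(\epsilon))$ when $v$ is bounded. Moreover,
$$A\,\partial_V\chi=G'(v)(1-\Theta)-\frac{G(v)}v\,V\partial_V\Theta$$
is bounded by (4.1). Hence $|\mathcal L_1\chi|\le C(1+I_-)$.

Fix $\eta>0$. If $|q|>\eta$ and $|v|\ge c/2$, then $|Q|\to\infty$ and $|QV|/s\to\infty$ uniformly, by (5.1). So on $\{|q|>\eta\}$ we have $A\,\partial_V\chi=G'(v)1_{Qv>0}+o(1)$, uniformly over all arguments that enter $\mathcal L_1\chi$. Lemma 5.2(c) takes care of $\{|q|\le\eta\}$. Since $I_--1=p(I_--I_+)$, we obtain
$$\mathcal L_1\chi=-pI_+G'(v)1_{v>0}+pI_-G'(v)1_{v<0}+o_1\simeq-p\,\frac{G(\sqrt{2h})}{\sqrt{2h}}=-p\,\frac{f'(h)}{2h},$$
where we used Lemma 5.2(b).

As $\mathcal L\chi\simeq0$, it follows that $\frac{w^2}{pA}f'(h)1_{Q=0}\simeq f'(h)/(2h)$. The left side is bounded in $L^1$ by (5.2). To finish, note that $w^2/(pA)=(A+B)\lambda/w^2$, and that $M/\lambda\to1$ uniformly where $f'(h)\ne0$. ∎

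*Proof of Theorem 2.2.* We have $D/w^2=\mu_0v^2+\mu_1(1-p)I_-(h-v^2/2)$. Both $v^2$ and $h-v^2/2$ have orbit average $2h/3$. Lemmas 5.1–5.3 and (5.3) therefore give, for $f'\in C_c^\infty(0,\infty)$,
$$\mathcal Lf(h)\simeq\mathcal Af(h),\qquad\mathcal Af:=f''+\Bigl(\frac1{2h}-\frac{2\gamma h}3\Bigr)f'.\tag{5.4}$$

(i) The laws of $h$ are tight on $(0,\infty)$, by (5.2) and Lemma 5.2(a). A limit point $\nu$ satisfies $\int\mathcal Af\,d\nu=0$ for all these $f$. This means that $\nu'=(\frac1{2h}-\frac{2\gamma h}3)\nu$ in the sense of distributions, so
$$\nu(dh)\propto h^{1/2}e^{-\gamma h^2/3}\,dh.$$
By Lemma 5.2(b), $\mathbb E[I_\pm\varphi(v,h)]\to\int\bar\varphi\,d\nu$. The substitution $q=\pm(h-v^2/2)$ gives (2.1). Uniform integrability, from (5.2), yields
$$\frac{A\,\mathbb E[Q^+]}{w^2}\to\frac{2p_*}3\int h\,d\nu=\frac{2p_*}3\sqrt{\frac3\gamma}\,\frac{\Gamma(5/4)}{\Gamma(3/4)}.$$
Since $w^2/A=\sqrt{\lambda p/(1-p)}$, this is (2.2).

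(ii) By (5.4) and stationarity, $f(h(t))-\int_0^t\mathcal Af(h(u))\,du$ differs from a martingale by a process whose supremum over bounded intervals tends to zero in $L^1$. The admissible $f$ form a dense subalgebra of $C[0,\infty]$, and each $\mathcal Af$ is bounded. By the martingale criterion for tightness [7, Theorems 3.9.1 and 3.9.4], the processes $h(\cdot)$ are tight with values in $[0,\infty]$. Every limit is continuous, has marginals $\nu$, and solves the martingale problem for these $f$.

Now let $f$ be $h^2$ or $h^4$. Replace $f'$ by $\zeta_jf'$, where $\zeta_j\in C_c^\infty(0,\infty)$, $0\le\zeta_j\uparrow1$ and $|\zeta_j'(h)|\le C/h$. The resulting functions and their images under $\mathcal A$ converge pointwise on $(0,\infty)$ and are dominated by $C(1+h^4)$. The martingale property thus extends to $h^2$ and $h^4$. So the limit is finite, and its square solves (2.3). That equation has a unique solution in law, by the Yamada–Watanabe theorem.

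(iii) Let $\tilde q=AQ/w^2$. On the time scale $\epsilon$, the martingale parts of $\tilde q$ and $v$ have variance $O(\epsilon)$. Their drifts are $v+o_1$ and $-\Phi/A+o_1$, and $\Phi/A$ is bounded because $p_*<1$. Hence the pair is tight, with continuous limits. By (i), a limit spends no time at $\tilde q=0$. It therefore solves
$$\dot{\tilde q}=v,\qquad\dot v=-1_{\tilde q>0}+\frac{p_*}{1-p_*}1_{\tilde q<0}.$$
Such a solution conserves $h$, which is almost surely positive. It thus crosses $\tilde q=0$ transversally and is the stated orbit. ∎

## 6. A heavy-traffic regime

In this section $A=O(s^{2/3})$. We look at the states with idle servers on the scales
$$\omega=(2\lambda^2\Delta)^{1/3},\qquad\xi=\frac{2\lambda}\omega,\qquad\tau=\frac\omega{\lambda\Delta},\qquad x=\frac{Q^-}\xi,\qquad y=\frac V\omega.$$
Then $\tau\omega=\xi$, $2\lambda\tau=\xi^2$ and $\xi\asymp1/\tau\asymp s^{1/3}$. Also $y\ge-A/(\mu_0\omega)\ge-K$ for a constant $K$.

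By (4.3), $\mathbb E[Y^4]\le C(s^2A+A^4)\le Cs^2A$. So (3.3) gives $\mathbb E_-[Y^3]\le C\omega^3$ and $\mathbb E[Y^2]\le CA\omega$. Consequently $\mathbb E[D]\le C(\mathbb E[Y^2]+A^2+A\sqrt s)\le CA\omega$. With (3.6) we obtain
$$\mathbb E_-|y|^3\le C,\qquad\mathbb P(Q=0)\le C\pi_-/\xi.\tag{6.1}$$

Let $\phi$ have bounded derivatives up to order three on $[0,\infty)\times[-K,\infty)$, and let $F=\phi(x,y)$ for $Q\le0$. On $\{Q<0\}$, Taylor's formula gives
$$\tau\mathcal LF=L\phi+O\bigl(s^{-1/3}(1+|y|)+Q^-/\omega\bigr),\qquad L:=\partial_y+\tfrac12\partial_x^2-y\,\partial_x.$$
Here $\partial_y$ comes from $\mathcal L_1$ and the other two terms come from $\mathcal L_0$. If $F$ is bounded, then $\mathbb E[\mathcal LF]=0$, (4.3) and (6.1) imply
$$\mathbb E_-[L\phi(x,y)]=-\frac\tau{\pi_-}\,\mathbb E[\mathcal LF;Q\ge0]+o(1).\tag{6.2}$$

**Lemma 6.1.** *For $0<\eta<1$, we have $\limsup_s\mathbb P_-(|y|\le\eta)\le C\sqrt\eta$, with $C$ independent of $\eta$.*

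*Proof.* Let $\ell(t)=1/(1+e^t)$ and $\phi=\eta\,\ell(y/\eta)(1-e^{-x/\sqrt\eta})$. Take $F=0$ for $Q\ge0$. Then
$$L\phi=\ell'(y/\eta)(1-e^{-x/\sqrt\eta})-\ell(y/\eta)\bigl(\tfrac12+y\sqrt\eta\bigr)e^{-x/\sqrt\eta}\le-c1_{|y|\le\eta}+\sqrt\eta\,|y|.$$
Moreover $\mathcal LF=0$ for $Q\ge1$, and $\tau\mathcal LF\le C\xi\sqrt\eta$ at $Q=0$. Apply (6.1) and (6.2). ∎

The following lemma supplies the remaining test functions. It is proved in Appendix B.

**Lemma 6.2.** *For $g\in C_c^\infty(\mathbb R)$ there is a function $\phi$ on $[0,\infty)\times[-1,\infty)$, bounded together with all its derivatives and zero for large $y$, such that*
$$L\phi=-g(y),\qquad\phi_x(0,y)=2y\,\phi(0,y),\qquad\phi(0,0)=\frac{m_4}3\int_0^\infty g(y)\sigma(y)\,dy.$$

**Lemma 6.3.** *If $A=o(s^{2/3})$, then $y\Rightarrow S$ under $\mathbb P_-$, and $\mathbb E_-[y]\to\mathbb E[S]$.*

*Proof.* By (6.1), the laws of $y$ under $\mathbb P_-$ are uniformly integrable. It suffices to prove that $\mathbb E_-[g(y)]\to0$ whenever $g\in C_c^\infty(\mathbb R)$ and $\int_0^\infty g\sigma=0$. Every limit law is then proportional to $\sigma$.

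For such a $g$, take $\phi$ from Lemma 6.2, so that $\phi(0,0)=0$. Define $F=\phi(x,y)$ for $Q\le0$ and $F=\phi(0,y)\Theta$ for $Q\ge0$. By (6.2), we must show that $\tau\mathbb E[\mathcal LF;Q\ge0]=o(\pi_-)$. Only bounded $y$ contribute, so we may assume $Y\le C\omega$.

*At the threshold.* For $Q=0$, the boundary condition gives
$$\mathcal L_0F=-V^+\phi(0,y)+(\lambda-V)\Bigl(\frac{2y\,\phi(0,y)}\xi+O(\xi^{-2})\Bigr).$$
Since $2\lambda y/\xi=V$, we get $\tau\mathcal LF=-\xi y^-\phi(0,y)+O(1)$. This is $o(\xi)$ uniformly, because $y^-\le A/(\mu_0\omega)\to0$. By (6.1), the contribution is $o(\pi_-)$.

*Above the threshold.* For $Q\ge1$ we have $\mathcal L_0F=0$ by (4.2). As $|\phi(0,y)|\le C|y|$, (4.1) gives $\omega|\partial_VF|\le C\Theta^{3/4}$ for $Q\ge0$. Hence
$$\tau|\mathcal LF|\le\frac{CY}s\sup_{V-\Delta\le V'\le V}\Theta(Q-1,V')^{3/4}.$$
Fix $\eta\in(0,1)$. On $\{y>\eta\}$ and for large $s$, the supremum is at most $C\sqrt{\Theta(Q,V)}$. By Lemma 4.1, this set contributes at most
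$$C\,\frac\omega s\cdot\frac{sA}{(\eta\omega)^3}=o(\pi_-).$$
By (3.3), the set $\{y\le\eta\}$ contributes at most $C\mathbb E[Y;y\le\eta]/s\le C\pi_-\mathbb P_-(y\le\eta)$. For large $s$ this is at most $C\pi_-\sqrt\eta$, by Lemma 6.1. Let $\eta\downarrow0$. ∎

*Proof of Theorem 2.3.* We have $n=\omega/\mu_0$, $\kappa Y/n=y+o(1)$ uniformly, and $\mathbb E[Y]=o(n)$. So (2.5) follows from (4.4) and Lemma 6.3.

Let $z=e^{i\theta/N}$, with $\theta$ fixed and $N\ge n$. Then $|b|\le1$ and $|b^Y-e^{i\theta\kappa Y/N}|\le CY/N^2$. With (4.3), identity (3.1) becomes
$$\mathbb E[e^{i\theta Q/N}]=\frac{1-\rho}{1-\rho e^{i\theta/N}}\,\mathbb E_-[e^{i\theta ny/N}]+o(1).$$
Take $N=n$ if $\alpha>0$ and $N=1/(1-\rho)$ if $\alpha=0$, and apply Lemma 6.3. ∎

*Proof of Theorem 2.1.* The first statement is in (4.3). For the second, we may pass to subsequences along which $p$ converges and $s^{1/3}(1-\rho)$ has a limit in $[0,\infty]$. The limits $\infty$ and $0$ are covered by (2.2) and (2.5).

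In the remaining case, $\mathbb E[Y]\asymp A\asymp\omega$. By (3.3), $\mathbb E_-[Y]-\mathbb E[Y]=\operatorname{Var}(Y)/\mathbb E[Y]-1$. In view of (4.4), it suffices to show that $\operatorname{Var}(Y)\asymp\omega^2$. The upper bound follows from $\mathbb E[Y^2]\le CA\omega$.

For the lower bound, use Lemma 6.1 to fix $\eta$ with $\mathbb P_-(|y|>\eta)\ge1/2$ for large $s$. Then $\mathbb E[Y;|y|>\eta/2]\ge c\omega$ by (3.3). On this event $Y\le C\omega y^2$, so $\mathbb E[V^2]\ge c\omega^2$. Finally, $\mathbb E[\mathcal LQ]=0$ gives $\mathbb E[V]=-\mu_1\mathbb E[Q^-]=o(\omega)$. ∎

## 7. Conclusion

Reversing the two rates in the threshold slowdown system turns the snowball into a pendulum. Under (1.1), the mix of customers in service acts as momentum. At fixed load this produces fast oscillations with an explicit non-Gaussian steady state. In heavy traffic it adds order $s^{2/3}$ customers to the queue, which square-root staffing does not remove.

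We have not identified the limit law at the crossover $1-\rho\asymp s^{-1/3}$. We have also not treated the edge $\lambda/(s\mu_0)\to1$, positive waiting-time thresholds, or non-exponential service.

## Appendix A. Proof of Lemma 5.2

For $\psi\in C_c^\infty(\mathbb R^2)$, Taylor's formula gives $\mathcal L\psi(v,h)=\psi_v\mathcal Lv+\psi_h\mathcal Lh+O(\langle v\rangle+\langle h\rangle)$. By (5.2),
$$\epsilon\mathcal L\psi(v,h)=-\frac\Phi A\,\psi_v(v,h)+o_1.\tag{A.1}$$
All states satisfy $v^2\le2h$. On this region, any $\varphi\in C_c^\infty(\mathbb R^2)$ equals $\psi_v$ for some such $\psi$. As $p\ge c$, (A.1) and (5.3) give
$$I_+\varphi\simeq I_-\varphi\simeq\varphi.\tag{A.2}$$
This also covers smooth functions of $h$ alone with bounded support.

(a) Choose a smooth $f$ with $f'(0)=0$ and $1_{[0,\eta]}\le f''\le1_{[0,2\eta]}$. Then $0\le f'\le2\eta$. Take means in Lemma 5.1 and drop the non-negative threshold term. By (5.2), (5.3) and (A.2), we get $\mathbb E[f''(h)]\le C\eta+o(1)$, with $C$ independent of $\eta$.

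(b) First let $\varphi\in C_c^\infty(\mathbb R\times(0,\infty))$, and put
$$\psi(v,h)=\frac1{h-v^2/2}\int_{-\sqrt{2h}}^v\bigl(\varphi(t,h)-\bar\varphi(h)\bigr)\,dt.$$
The integral vanishes at both points $v=\pm\sqrt{2h}$, so $\psi$ is smooth. After a cut-off at large $|v|$, which affects no state, it has compact support.

Next, $\epsilon\mathcal Lq^+=v1_{Q\ge0}+(M/w)1_{Q=0}$, and the last term is $o_1$ by (5.1) and (5.2). Also $\langle q^+\rangle\le C$, and $q^+$ is bounded wherever $\psi$ or $\mathcal L\psi$ is non-zero. The product rule and (A.1) give
$$\epsilon\mathcal L(q^+\psi)=1_{Q\ge0}\bigl(v\psi-(h-v^2/2)\psi_v\bigr)+o_1=-1_{Q\ge0}(\varphi-\bar\varphi)+o_1.$$
Thus $I_+\varphi\simeq I_+\bar\varphi$, and (A.2) proves (b) for this $\varphi$.

Now let $\varphi$ be bounded and continuous, and let $\eta>0$. By (a) and (5.2), there is a $\zeta\in C_c^\infty(0,\infty)$ with $0\le\zeta\le1$ and $\liminf\mathbb E[\zeta(h)]\ge1-\eta$. Since $\mathbb E[I_\pm]\to1$, (A.2) gives $\limsup\mathbb E[I_\pm(1-\zeta(h))]\le\eta$. Approximate $\zeta\varphi$ uniformly on $\{v^2\le2h\}$ by functions in $C_c^\infty(\mathbb R\times(0,\infty))$, and let $\eta\downarrow0$.

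(c) Apply (b) to a continuous $\varphi$ between the indicators of $\{h-v^2/2\le\eta\}$ and $\{h-v^2/2\le2\eta\}$. Then $\bar\varphi(h)\le\min\{1,2\eta/h\}$, so the claim follows from (a). ∎

## Appendix B. Proof of Lemma 6.2

Let $G(y)=\int_y^\infty g$, and choose $T>1$ such that $g=0$ on $[T-1,\infty)$. On $x\ge0$, $-1\le y\le T$, consider the backward parabolic problem
$$Lk=-yG(y),\qquad k(0,y)=0,\qquad k(x,T)=0.$$
The coefficients and the source are bounded together with all their derivatives. The source vanishes near $T$, so the compatibility conditions hold at every order. By Schauder theory [13, Theorem IV.5.2], there is a solution $k$ that is bounded together with all its derivatives. Extend it by zero for $y>T$, and set $\phi=G-k_x$.

Since $L$ commutes with $\partial_x$, we have $L\phi=-g$. At $x=0$ the equation reads $\frac12k_{xx}-yk_x=-yG$, which says that $\phi_x=2y\phi$.

It remains to compute $\phi(0,0)$. Let $T_x$ be the first zero of $x+\mathcal W_t-t^2/2$. Itô's formula gives
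$$k(x,0)=\mathbb E\int_0^{T_x}uG(u)\,du.$$
We find the law of $T_x$ by the classical change of measure used in [10]. Relative to a driftless Brownian motion $Z$ started at $x$, the drifted process has density $\exp(-tZ_t+\int_0^tZ_u\,du-t^3/6)$ up to time $t$. Given that its first zero is at time $t$, $Z$ is a three-dimensional Bessel bridge from $x$ to $0$. This bridge can be written as $R_u^x=|x(1-u/t)e_1+\mathbf b_u|$, with $\mathbf b$ a three-dimensional Brownian bridge of length $t$. So $T_x$ has density
$$f_x(t)=\frac x{\sqrt{2\pi t^3}}\,e^{-x^2/(2t)-t^3/6}\;\mathbb E\exp\int_0^tR_u^x\,du.$$
The process $R^0$ is a Brownian excursion of length $t$, and the areas under $R^x$ and $R^0$ differ by at most $xt/2$. Hence $f_x(t)/x\to t\Lambda(t)$ as $x\downarrow0$, and $f_x(t)/x\le e^{xt/2}t\Lambda(t)$.

Now $t\Lambda(t)$ is $O(t^{-3/2})$ at zero and equals $e^{-t^3/8+o(t^3)}$ at infinity, while $\int_0^tuG(u)\,du=O(t^2)$. Dominated convergence yields
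$$k_x(0,0)=\int_0^\infty t\Lambda(t)\int_0^tuG(u)\,du\,dt.$$
Using $m_3=2$ and Fubini's theorem, we conclude that
$$\phi(0,0)=\int_0^\infty t\Lambda(t)\int_0^tu\bigl(G(0)-G(u)\bigr)du\,dt=\frac12\int_0^\infty g(y)\int_y^\infty(t^2-y^2)\,t\Lambda(t)\,dt\,dy.$$
By (2.4), this is the stated value. ∎
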